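# Which divergences factorize over random states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average relative entropy of two independent unitarily invariant random states is a sum of two terms, one for each ensemble. This factorization underlies the known exact formulas for the Hilbert–Schmidt and Bures–Hall ensembles. We determine all divergences that share it, among the real-valued functions of pairs of full-rank states that are additive under tensor products and monotone under channels. Factorization in every dimension holds precisely for nonnegative combinations of the relative entropy and its reverse. Factorization in the limit of large dimension, for all fixed spectral distributions with finitely many positive values, holds precisely for mixtures of Petz–Rényi divergences of orders in $[-1,2]$. No continuity and no prescribed classical limit are assumed. Neither additivity nor monotonicity can be dropped.

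## 1 Introduction and Main Results

The distinguishability of random states has been computed for several measures. For the Hilbert–Schmidt ensemble, large-dimensional formulas are known for the relative entropy [2] and for several Rényi divergences [3]. Wei [1] obtained the exact average relative entropy for all four pairings of the Hilbert–Schmidt and Bures–Hall ensembles, and the variances were derived in [4].

The formulas of [1] rest on one unitary integral. Let $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$, let $\tau_m=I_m/m$, and let $U$ be a Haar unitary. The integral can be written as
$$\mathbb E\,D(\rho\|U\sigma U^\dagger)=D(\rho\|\tau_m)+D(\tau_m\|\sigma).\tag{1}$$
An average over two ensembles therefore splits into two single-ensemble averages. We ask which other measures of distinguishability split in this way.

All states below are finite dimensional and of full rank. A *divergence* is a real-valued function $\mathbb D$ of pairs of states of equal dimension such that
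$$\mathbb D(\rho\otimes\rho'\|\sigma\otimes\sigma')=\mathbb D(\rho\|\sigma)+\mathbb D(\rho'\|\sigma'),\qquad \mathbb D(\Phi(\rho)\|\Phi(\sigma))\le\mathbb D(\rho\|\sigma)$$
for every channel $\Phi$ whose two outputs have full rank. We say that $\mathbb D$ *factorizes exactly* if it satisfies (1) for all $m,\rho,\sigma$. It *factorizes asymptotically* if, for all $m,\rho,\sigma$,
$$\lim_{N\to\infty}\mathbb E\,\mathbb D\big(\rho\otimes\tau_N\,\big\|\,U(\sigma\otimes\tau_N)U^\dagger\big)=\mathbb D(\rho\|\tau_m)+\mathbb D(\tau_m\|\sigma),\tag{2}$$
where $U$ is Haar on $U(mN)$. Any splitting of the form $A(\rho)+B(\sigma)$ must be this one, as one sees by setting either state equal to $\tau_m$. Both conditions concern all spectra, and not only the two ensembles of [1].

We normalize the Petz–Rényi divergences as
$$D_\alpha(\rho\|\sigma)=\kappa(\alpha)\ln\operatorname{tr}\rho^\alpha\sigma^{1-\alpha},\qquad \kappa(\alpha)=\frac1{\max\{\alpha,1-\alpha\}-1},\tag{3}$$
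with $D_1(\rho\|\sigma)=D(\rho\|\sigma)$ and $D_0(\rho\|\sigma)=D(\sigma\|\rho)$. This is the usual normalization for $\alpha\ge\frac12$, and $D_\alpha(\rho\|\sigma)=D_{1-\alpha}(\sigma\|\rho)$. These quantities are divergences for $-1\le\alpha\le2$ [5].

**Proposition 1.** *A divergence factorizes asymptotically if and only if there is a finite positive measure $\mu$ on $[-1,2]$ such that, for all full-rank states,*
$$\mathbb D(\rho\|\sigma)=\int_{[-1,2]}D_\alpha(\rho\|\sigma)\,d\mu(\alpha).\tag{4}$$

The two matrices in (2) become freely independent as $N\to\infty$. Proposition 1 thus identifies the monotone quantities that are additive for both tensor and free independence. The hypothesis involves only averages over random relative orientations, yet it determines $\mathbb D$ in every orientation.

**Corollary 1.** *Suppose a divergence equals the classical Rényi divergence of order $\alpha\in(0,\infty)$ on commuting states. It factorizes asymptotically if and only if $\alpha\le2$ and it is the Petz divergence of that order.*

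In particular, the Belavkin–Staszewski relative entropy does not factorize asymptotically. Neither does any sandwiched, geometric or $\alpha$-$z$ Rényi divergence that is monotone and differs from the Petz one. Exact factorization is more restrictive still.

**Proposition 2.** *A divergence factorizes exactly if and only if $\mathbb D(\rho\|\sigma)=aD(\rho\|\sigma)+bD(\sigma\|\rho)$ for some $a,b\ge0$.*

Monotonicity is needed in both propositions, since the entropy difference $\operatorname{tr}\sigma\ln\sigma-\operatorname{tr}\rho\ln\rho$ is additive and satisfies (1). Additivity is needed as well.

**Proposition 3.** *There is a continuous function of pairs of full-rank states that is monotone under channels, equals $D$ on commuting pairs, and factorizes exactly, but is not of the form (4).*

Classically, every additive monotone divergence is a mixture of Rényi divergences [6]. Quantum relative entropy has been characterized using asymptotic continuity [7] and superadditivity [8], and by a catalytic principle [9]. Verhagen, Tomamichel and Haapasalo [10] identified the divergences governing flat states; see [11] for further recent work on additive quantum Rényi divergences. To our knowledge, factorization over random states has not been used as a characterizing property before. Our main external tool is Haapasalo's decomposition theorem [12], which builds on work of Fritz [13].

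## 2 Proofs of Main Results

Section 2.1 decomposes a divergence into components, each with a Rényi order. Section 2.2 applies (2) to states with one exceptional eigenvalue. Its size isolates a range of orders, and this determines the components when one argument degenerates to rank one. Section 2.3 shows that these limiting values determine a component everywhere. Section 2.4 completes the proofs.

### 2.1 Components of a divergence

A *pair* $X=(\rho,\sigma)$ consists of two positive definite matrices of equal size and arbitrary traces. Direct sums and tensor products are taken componentwise. We write $X\succeq Y$ if a channel maps $X$ to $Y$. Fix $u=(\operatorname{diag}(\frac23,\frac13),\operatorname{diag}(\frac13,\frac23))$.

**Decomposition theorem** ([12, Theorem 7 and Section 4.1], based on [13, Theorem 8.6]). *There is a compact Hausdorff space $\Theta$ of divergences $\mathbb D_\theta$, with $\mathbb D_\theta(u)=1$ and with continuous evaluation at each pair of states, such that every divergence has the form*
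$$\mathbb D=\int_\Theta\mathbb D_\theta\,d\nu(\theta)\tag{5}$$
*for a finite positive Borel measure $\nu$. Each $\mathbb D_\theta$ is the restriction to states of a $\succeq$-monotone function on pairs of one of three types:*

1. *$c\ln F$, where $F>0$ is multiplicative under $\otimes$ and additive under $\oplus$.*
2. *$c\ln F$, where $F>0$ is multiplicative under $\otimes$ and $F(X\oplus Y)=\max\{F(X),F(Y)\}$.*
3. *$F$, where $F$ is additive under $\oplus$ and $F(X\otimes Y)=F(X)|Y|+|X|F(Y)$. Here $|X|$ is always $\operatorname{tr}\rho$, or always $\operatorname{tr}\sigma$.*

The semiring hypotheses of that theorem hold for pairs up to unitary equivalence. Every pair dominates its pair of traces. A large power of $u$ dominates any given pair of states, by a binary test followed by state preparation.

The restrictions to commuting pairs are known [14]. On scalars, type 1 has $F(r,s)=r^\alpha s^{1-\alpha}$ with $\alpha\in\mathbb R\setminus\{0,1\}$. In type 3 we may subtract $F(|X|,|X|)$, which does not affect states. Then $F(r,s)$ is a positive multiple of $r\ln(r/s)$ or of $s\ln(s/r)$, and we assign the order $\alpha=1$ or $\alpha=0$, respectively. Type 2 gives a multiple of $\ln\max_i p_i/q_i$ or of $\ln\max_i q_i/p_i$. These are the limits of (3) at $\alpha=\infty$ and $\alpha=-\infty$.

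Thus each component has an order $\alpha=\alpha(\theta)\in[-\infty,\infty]$, which is a Borel function of $\theta$. We rescale so that $\mathbb D_\theta=D_\alpha$ on commuting states. The measure $\nu$ remains finite, because $D_\alpha(u)$ is continuous and positive on $[-\infty,\infty]$.

For finite $\alpha$ we write $F_\theta$ for the function $F$. So $\mathbb D_\theta=\kappa(\alpha)\ln F_\theta$ if $\alpha\ne0,1$, and $\mathbb D_\theta=F_\theta$ otherwise. Tensoring with scalar pairs gives
$$F_\theta(r\rho,s\sigma)=\begin{cases}r^\alpha s^{1-\alpha}F_\theta(\rho,\sigma),&\alpha\neq0,1,\\ rF_\theta(\rho,\sigma)+r\ln(r/s)\operatorname{tr}\rho,&\alpha=1.\end{cases}\tag{6}$$
The *reverse* of a divergence is obtained by exchanging its arguments. Reversal replaces $\alpha$ by $1-\alpha$ and preserves both kinds of factorization.

Put $D_{\max}(\rho\|\sigma)=\ln\|\sigma^{-1/2}\rho\sigma^{-1/2}\|$.

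**Lemma 1.**

*(a) $F_\theta$ is jointly concave for $0<\alpha<1$ and jointly convex for other finite $\alpha$. In particular it is continuous.*

*(b) $F_\theta$ increases in both arguments for $0<\alpha<1$. It decreases in $\sigma$ for $1\le\alpha<\infty$.*

*(c) Let $\rho$ have eigenvalues $r_i$ and let $C^{-1}I\le\sigma\le CI$. There are commuting pairs $X^\pm=(r_i^\pm,s_i^\pm)_i$ with $X^+\succeq(\rho,\sigma)\succeq X^-$, such that all $r_i^\pm/r_i$ and $s_i^\pm$ lie in $[C^{-2},C^2]$.*

*(d) If $\alpha\ge\frac12$, then $\mathbb D_\theta\le D_{\max}$, with equality for $\alpha=\infty$. If $\alpha=1$, then $\mathbb D_\theta\ge D$.*

*Proof.* Part (a) follows from homogeneity and $X\oplus Y\succeq X+Y$. The same relation and $F_\theta>0$ give (b) for $0<\alpha<1$. For $\alpha\ge1$, use $(\rho,\sigma)\oplus(\varepsilon\rho,\sigma')\succeq((1+\varepsilon)\rho,\sigma+\sigma')$ and let $\varepsilon\to0$ in (6). Continuity covers semidefinite increments.

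For (c), obtain $X^-$ by measuring in an eigenbasis of $\rho$. For $X^+$ use the reverse test [7]. Write $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_i t_iv_iv_i^\dagger$, and put $s_i^+=v_i^\dagger\sigma v_i$ and $r_i^+=t_is_i^+$. Preparing $\sigma^{1/2}v_iv_i^\dagger\sigma^{1/2}/s_i^+$ on input $i$ maps $X^+$ to $(\rho,\sigma)$. With both lists in decreasing order, the min–max principle gives $t_i/r_i\in[C^{-1},C]$.

The pair $X^+$ also gives the upper bound in (d). Measuring the projection onto $\sigma^{-1/2}v_1$ attains $D_{\max}$. Finally, $D$ is the regularized measured relative entropy [15]. ∎

By (a), (d) and dominated convergence, every divergence is continuous. The expectations in (1) and (2) are therefore well defined.

### 2.2 Averages over spiked states

For a unit vector $\xi\in\mathbb C^J$ and a positive definite $S$, write
$$B_t=\xi\xi^\dagger+t(I-\xi\xi^\dagger),\qquad \langle S\rangle=\xi^\dagger S\xi .$$
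For finite $\alpha\neq0$ define
$$q_\theta(\xi,S)=\lim F_\theta(B_t,S),$$
where $t\to0$ if $\alpha>0$ and $t\to\infty$ if $\alpha<0$. The limit exists because the function of $t$ is convex or concave, and is bounded near the limit by Lemma 1(c). For $\alpha\ne1$ the same bound shows that $q_\theta>0$.

Take $t\le1$ if $\alpha>0$, and $t\ge1$ if $\alpha<0$. Lemma 1(c) bounds $N^{-1}|F_\theta(B_t\otimes I_N,S')|$ uniformly in $t$ and $N$, for $S'$ in a fixed operator-norm ball around $S\otimes I_N$. A bounded convex or concave function is Lipschitz on a smaller ball. Hence, on that smaller ball,
$$\big|N^{-1}F_\theta(B_t\otimes I_N,S')-F_\theta(B_t,S)\big|\le C_{\theta,S}\,\|S'-S\otimes I_N\|.\tag{7}$$
By (7) and unitary invariance, $q_\theta$ is continuous in $(\xi,S)$.

We measure the deviation of $q_\theta$ from its Petz value by
$$L_\theta(\xi,S)=\begin{cases}\kappa(\alpha)\ln\big(q_\theta(\xi,S)/\langle S^{1-\alpha}\rangle\big),&\alpha\in\mathbb R\setminus\{0,1\},\\ q_\theta(\xi,S)+\langle\ln S\rangle,&\alpha=1,\\ \ln\big(\langle S^{\mp1}\rangle/\|S^{\mp1}\|\big),&\alpha=\pm\infty.\end{cases}$$
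Call $(\xi,S)$ a *probe* if $S=\operatorname{diag}(s_1,\dots,s_J)$ and $\xi=\sum_j\sqrt{w_j}\,e_j$, with all $s_j$ and $w_j$ positive rationals. There are countably many probes. Up to unitary equivalence they are dense among all $(\xi,S)$.

**Lemma 2.** *Suppose $\mathbb D$ factorizes asymptotically. For every probe and every Borel set $A\subset[-\infty,\infty]$ bounded away from $0$,*
$$\int_{\alpha(\theta)\in A}L_\theta(\xi,S)\,d\nu(\theta)=0 .$$

*Proof.* Fix $\beta\in\mathbb R\setminus\{0,1\}$ with $\nu\{\alpha=\beta\}=0$. Let $m\to\infty$ through values for which all $w_jm$ are integers, and put $\lambda=m^{1/\beta}$. In dimension $mN$ consider
$$a=I+(\lambda-1)P,\qquad b=\sum_js_j\Pi_j .$$
Here $P$ is a fixed projection of rank $N$. The $\Pi_j$ are mutually orthogonal projections of ranks $w_jmN$, rotated by a common Haar unitary. Let $\rho,\sigma$ be the normalizations of $a,b$, and set
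$$\delta_\theta=\mathbb D_\theta(\rho\|\sigma)-D_\alpha(\rho\|\tau_{mN})-D_\alpha(\tau_{mN}\|\sigma).$$
For each fixed $m$, hypothesis (2) says that $\mathbb E\int\delta_\theta\,d\nu\to0$ as $N\to\infty$.

*Step 1: block structure.* On the range of $P$, the matrices $P\Pi_jP$ are jointly distributed as $W^{-1/2}W_jW^{-1/2}$. The $W_j$ are independent $N\times N$ complex Wishart matrices with $w_jmN$ degrees of freedom, and $W=\sum_jW_j$. By the Bai–Yin law [16], the event
$$\mathcal G=\{\|P\Pi_jP-w_jP\|\le Cm^{-1/2}\ \text{for all }j\}$$
has probability tending to one as $N\to\infty$, for a suitable $C$ and all large $m$.

On $\mathcal G$, the maps $\Pi_jP(P\Pi_jP)^{-1/2}$ are isometries from the range of $P$ with orthogonal ranges. Their total range contains that of $P$ and is invariant under $a$ and $b$. Identify it with $\mathbb C^J\otimes\mathbb C^N$. There $b=S\otimes I_N$, and $P$ projects onto the range of the isometry $\sum_je_j\otimes(P\Pi_jP)^{1/2}$. Thus $P$ is close in norm to $\xi\xi^\dagger\otimes I_N$, and a unitary close to the identity conjugates one to the other. It follows that
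$$(a,b)\cong(\lambda B_{1/\lambda}\otimes I_N,\,S')\ \oplus\ \bigoplus_j(1,s_j)^{\oplus(w_jm-1)N},\tag{8}$$
where $\|S'-S\otimes I_N\|\to0$ as $m\to\infty$, uniformly in $N$ and on $\mathcal G$.

*Step 2: pointwise limit.* Along any sequence of configurations in $\mathcal G$ with $m\to\infty$, we claim that
$$\delta_\theta\to\begin{cases}L_\theta(\xi,S),&\alpha/\beta>1,\\0,&\alpha/\beta<1.\end{cases}\tag{9}$$
For finite $\alpha$ put $f=N^{-1}F_\theta(B_{1/\lambda}\otimes I_N,S')$. If $\alpha\neq0,1$, then (6) and (8) give
$$\delta_\theta=\kappa(\alpha)\ln\frac{\lambda^\alpha f+\sum_j(w_jm-1)s_j^{1-\alpha}}{(\lambda^\alpha+m-1)\langle S^{1-\alpha}\rangle}.$$
If $\alpha/\beta>1$, then $\lambda^\alpha/m\to\infty$, and $f\to q_\theta$ by (7). If $\alpha/\beta<1$, then $\lambda^\alpha f=O(\lambda^\alpha+1)=o(m)$ by Lemma 1(c). This proves (9) for these orders.

For $\alpha=1$ the same calculation gives
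$$\delta_\theta=\frac{\lambda\,(f+\langle\ln S\rangle)+O(\ln m)}{\lambda+m-1}.$$
For $\beta>0$ we have $f\to q_\theta$, and $\lambda/m$ tends to $\infty$ or $0$ according as $\beta<1$ or $\beta>1$. For $\beta<0$, Lemma 1(c) gives $\lambda f=O(\ln m)$. So (9) holds again. For $\alpha=0$, the first block of (8) contributes $O(N\ln m)$ to $F_\theta(a,b)$, and $\delta_\theta=O(m^{-1}\ln m)$.

For $\alpha=\infty$ we have $\delta_\theta=\ln\big(\|b^{-1/2}ab^{-1/2}\|/(\|a\|\|b^{-1}\|)\big)$. By (8), this tends to $L_\theta$ if $\beta>0$ and vanishes for large $m$ if $\beta<0$. For $\alpha=-\infty$, use $\delta_\theta=\ln\big(\|a^{-1/2}ba^{-1/2}\|/(\|a^{-1}\|\|b\|)\big)$ in the same way.

*Step 3: uniform bound.* We show that $|\delta_\theta|$ is bounded uniformly in $\theta,m,N$ and the unitary. The term $D_\alpha(\tau_{mN}\|\sigma)$ is at most $\ln(\|S\|\|S^{-1}\|)$. It therefore suffices to compare $D_\alpha(\rho\|\tau_{mN})$ with the values of $D_\alpha$ on the normalized pairs $X^\pm$ that Lemma 1(c) associates with $(a,b)$.

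Let $\Lambda_0,\Lambda_\pm$ be the functions $\gamma\mapsto\ln\sum_ip_i^\gamma q_i^{1-\gamma}$ of these three commuting pairs. Corresponding entries agree up to constant factors, so
$$|\Lambda_\pm(\gamma)-\Lambda_0(\gamma)|\le C(1+|\gamma|).$$
This gives the bound for $\alpha$ outside any fixed neighborhoods of $0$ and $1$, including $\alpha=\pm\infty$.

Choose compact intervals around $0$ and $1$ that exclude $\beta$. The derivative of each $\Lambda$ is the mean of $\ln(p_i/q_i)$ under weights proportional to $p_i^\gamma q_i^{1-\gamma}$. On these intervals it equals
$$-\ln\frac{\lambda+m-1}{m}+\pi(\gamma)\ln\lambda+O(1),$$
where $\pi(\gamma)$ is the total weight of the $N$ entries corresponding to $\lambda$. The odds $\pi/(1-\pi)$ are within constant factors of $m^{\gamma/\beta-1}$. So, for some $c>0$, all three values of $\pi$ are within $O(m^{-c})$ of the same number, $0$ or $1$. Hence $\Lambda_\pm'-\Lambda_0'$ is bounded on the intervals. All three functions vanish at $0$ and $1$, so $\kappa\cdot(\Lambda_\pm-\Lambda_0)$ and its limits at $0,1$ are bounded too.

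*Step 4: conclusion.* For each large $m$ choose $N$ so that $\mathbb P(\mathcal G)\ge1-1/m$ and $|\mathbb E\int\delta_\theta\,d\nu|\le1/m$. Steps 2 and 3 and dominated convergence show that $\int\delta_\theta\,d\nu$ tends to $\int_{\alpha/\beta>1}L_\theta\,d\nu$, uniformly on $\mathcal G$. The complement of $\mathcal G$ contributes $O(1/m)$ to the expectation. Thus
$$\int_{\alpha/\beta>1}L_\theta\,d\nu=0,$$
and the integrand is bounded. This holds for all but countably many $\beta$. The corresponding half-lines generate the Borel sets on either side of $0$, which proves the lemma. ∎

Lemma 2 concerns averages over components of the same order. The next lemma removes that averaging.

**Lemma 3.** *Suppose $\mathbb D$ factorizes asymptotically. For $\nu$-almost every $\theta$ with $\alpha\ge\frac12$, we have $\alpha\le2$ and $L_\theta(\xi,S)=0$ for all $\xi,S$.*

*Proof.* Take $S=\operatorname{diag}(1,2)$ and $w=(\frac12,\frac12)$. For $2<\alpha<\infty$, Lemma 1(d) and the strict power mean inequality give
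$$L_\theta\le\ln\langle S^{-1}\rangle-\frac1{\alpha-1}\ln\langle S^{1-\alpha}\rangle<0.\tag{10}$$
Also $L_\theta<0$ for $\alpha=\infty$. Lemma 2 therefore gives $\nu\{\alpha>2\}=0$.

By continuity it remains to treat one probe at a time. For $\alpha=1$, Lemma 1(d) gives $L_\theta\ge0$, and Lemma 2 forces equality almost everywhere.

Let $\alpha\in[\frac12,2]\setminus\{1\}$. We first note that
$$q_\theta(\xi^{\otimes n},S^{\otimes n})=q_\theta(\xi,S)^n.\tag{11}$$
Fix a product basis containing $\xi^{\otimes n}$. On positive diagonal matrices, $F_\theta(\cdot,S^{\otimes n})$ is convex or concave and is bounded on bounded sets. It therefore extends continuously to the closed orthant [17, Theorem 10.3]. Both sides of (11) equal its value at $(\xi\xi^\dagger)^{\otimes n}$.

Fix a rational $t>0$. Define the diagonal matrix $S_n=\min\{S^{\otimes n},t^nI\}$ when treating $\alpha>1$, and $S_n=\max\{S^{\otimes n},t^nI\}$ when treating $\alpha<1$. Then $(\xi^{\otimes n},S_n)$ is a probe. In both cases, Lemma 1(b) and (11) give
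$$q_\theta(\xi^{\otimes n},S_n)\ge\max\{q_\theta(\xi,S),t^{1-\alpha}\}^n,\qquad \langle S_n^{1-\alpha}\rangle\le\langle S^{1-\alpha}\rangle^n+t^{n(1-\alpha)}.$$
Let $A$ consist of the orders, in a compact subinterval of $[\frac12,1)$ or of $(1,2]$, for which $\langle S^{1-\alpha}\rangle\le t^{1-\alpha}$. The sign of $\kappa$ is constant on $A$, so Lemma 2 yields
$$0\ge\int_{\alpha\in A}|\kappa(\alpha)|\Big(n\ln^+\frac{q_\theta(\xi,S)}{t^{1-\alpha}}-\ln2\Big)\,d\nu .$$
Letting $n\to\infty$ shows that $q_\theta(\xi,S)\le t^{1-\alpha}$ for almost every $\theta$ with $\alpha\in A$. Varying $t$ and the interval gives $q_\theta(\xi,S)\le\langle S^{1-\alpha}\rangle$ almost everywhere. A final application of Lemma 2 turns this into equality. ∎

### 2.3 From rank-one values to all states

**Lemma 4.** *Let $\mathbb D_\theta$ be a component of order $\alpha$.*

*(a) If $0<\alpha<1$ and $L_\theta\equiv0$, then $\mathbb D_\theta=D_\alpha$.*

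*(b) If $1\le\alpha\le2$ and $L_\theta\equiv0$, then $\mathbb D_\theta\le D_\alpha$.*

*(c) If $1<\alpha\le2$ and $\lim_{t\to\infty}F_\theta(S,B_t)=\langle S^\alpha\rangle$ for all $\xi,S$, then $\mathbb D_\theta\ge D_\alpha$.*

*Proof.* Write $F=F_\theta$. Let $\rho=\sum_ir_iP_i$ and $\sigma=\sum_js_j\Pi_j$ be spectral decompositions of states in dimension $d$. Let each have at most $h$ terms, where $h\ge2$, and put $T_\alpha=\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}$.

We compare $F(\rho,\sigma)$ with $T_\alpha$ up to factors polynomial in $h$, $\ln d$ and $\ln(\|\sigma\|\|\sigma^{-1}\|)$. For $n$-th tensor powers these factors are polynomial in $n$. Taking $n$-th roots then removes them.

*(a)* Extend $F$ to semidefinite matrices by $F(\rho,\sigma)=\lim_{\varepsilon\downarrow0}F(\rho+\varepsilon I,\sigma+\varepsilon I)$. By Lemma 1(b), any approximation from above gives the same limit. So the extension increases in both arguments, is additive under $\oplus$ and multiplicative under $\otimes$, and does not decrease under channels.

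The hypothesis gives $F(\psi\psi^\dagger,\phi\phi^\dagger)=|\psi^\dagger\phi|^2$ for unit vectors. As in [10], Jordan's lemma splits two projections into blocks of rank at most one. Hence $F(P_i,\Pi_j)=\operatorname{tr}P_i\Pi_j$, and
$$F(\rho,\sigma)\ge\max_{i,j}F(r_iP_i,s_j\Pi_j)\ge T_\alpha/h^2 .$$

For the upper bound, pad the list $\Pi_j$ with zeros to length $h$. Choose unit vectors $\psi,\phi\in\mathbb C^2$ with $\psi^\dagger\phi=h^{-1/2}$. The linear map
$$v\otimes\psi\mapsto h^{-1/2}\sum_{j=1}^hv\otimes e_j\otimes e_j,\qquad v\otimes\phi\mapsto\sum_{j=1}^h\Pi_jv\otimes e_j\otimes e_j$$
preserves inner products. Tracing out its last factor sends $(\rho\otimes\psi\psi^\dagger,\sigma\otimes\phi\phi^\dagger)$ to $\bigoplus_j(\rho/h,s_j\Pi_j)$. Therefore
$$h^{-1}F(\rho,\sigma)\le h^{-\alpha}\sum_jF(\rho,s_j\Pi_j).$$
Apply the same construction to the first argument of each term. The result is $F(\rho,\sigma)\le hT_\alpha$, which proves (a).

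*(b)* Fix $\gamma\in(1,2]$. Split each eigenspace of $\rho$ according to dyadic bands of the spectrum of $P_i\sigma^{1-\gamma}P_i$. This gives $\rho=\sum_{k=1}^Kr_kE_k$, with mutually orthogonal projections $E_k$ of ranks $n_k$, such that
$$K\le h\big(1+\log_2(\|\sigma\|\|\sigma^{-1}\|)\big),\qquad \|E_k\sigma^{1-\gamma}E_k\|\le\frac2{n_k}\operatorname{tr}E_k\sigma^{1-\gamma}.\tag{12}$$
Put $w_{kj}=\operatorname{tr}(E_k\Pi_j)/n_k$ and $u_{kj}=\|E_k\Pi_jE_k\|$, so that $w_{kj}\le u_{kj}$. Keeping only the $j$ with $w_{kj}>0$, define
$$c_k=r_kn_k,\qquad \xi_k=\sum_j\sqrt{w_{kj}}\,e_j,\qquad S_k=\operatorname{diag}_j\Big(\frac{n_kw_{kj}s_j}{Ku_{kj}}\Big).$$

The map $e_j\mapsto\Pi_jE_k/\sqrt{n_kw_{kj}}$ is an isometry into the Hilbert–Schmidt space $\mathbb C^d\otimes\mathbb C^d$. Follow it by the partial trace $|M\rangle\langle M|\mapsto MM^\dagger$. The resulting channel $\Phi_k$ satisfies
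$$\Phi_k(c_k\xi_k\xi_k^\dagger)=r_kE_k,\qquad \Phi_k(S_k)=\frac1K\sum_js_j\frac{\Pi_jE_k\Pi_j}{u_{kj}}\le\frac\sigma K .$$
So one channel sends $\bigoplus_k(c_k\xi_k\xi_k^\dagger,S_k)$ to $(\rho,\sigma')$ with $\sigma'\le\sigma$. The matrix $\sigma'$ is positive definite, since it dominates a positive multiple of $\rho$.

Replace each $\xi_k\xi_k^\dagger$ by its $B_t$ and let $t\to0$. Lemma 1(a), Lemma 1(b) and the hypothesis give
$$F(\rho,\sigma)\le\begin{cases}\sum_kc_k^\alpha\,\xi_k^\dagger S_k^{1-\alpha}\xi_k,&\alpha>1,\\ \sum_kc_k\big(\ln c_k-\xi_k^\dagger(\ln S_k)\xi_k\big),&\alpha=1.\end{cases}\tag{13}$$
Since $\gamma\le2$, we have $w_{kj}^{2-\gamma}u_{kj}^{\gamma-1}\le u_{kj}$. Also $u_{kj}s_j^{1-\gamma}\le\|E_k\sigma^{1-\gamma}E_k\|$. Hence (12) yields
$$\sum_kc_k^\gamma\,\xi_k^\dagger S_k^{1-\gamma}\xi_k=K^{\gamma-1}\sum_kr_k^\gamma n_k\sum_jw_{kj}^{2-\gamma}u_{kj}^{\gamma-1}s_j^{1-\gamma}\le2hK\,T_\gamma .$$
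For $\alpha>1$, take $\gamma=\alpha$. For $\alpha=1$, Jensen's inequality and $\sum_kc_k=1$ bound (13) by $(\gamma-1)^{-1}\ln(2hKT_\gamma)$. Tensor powers then give $\mathbb D_\theta\le D_\gamma$, and we let $\gamma\downarrow1$.

*(c)* Choose $i,j$ such that $r_i^\alpha s_j^{1-\alpha}x\ge T_\alpha/h^2$, where $x=\operatorname{tr}P_i\Pi_j$. The eigenvalues of $\Pi_jP_i\Pi_j$ below $x/(2d)$ sum to at most $x/2$. The others lie in at most $2+\log_2d$ dyadic bands. So there is a projection $E\le\Pi_j$, of some rank $k$, with
$$\operatorname{tr}P_iE\ge\frac{x}{2(2+\log_2d)},\qquad EP_iE\ge\tfrac12\|EP_iE\|\,E .\tag{14}$$
Put $u_l=\|EP_lE\|$, keeping only the $l$ with $u_l>0$. Then $Z=\sum_lu_l$ lies in $[1,h]$. For an orthonormal basis $v_1,\dots,v_k$ of the range of $E$, define
$$M_p=\sum_lu_l^{-1/2}e_lv_p^\dagger P_l,\qquad \xi=Z^{-1/2}\sum_l\sqrt{u_l}\,e_l .$$
We have $\sum_pM_p^\dagger M_p=\sum_lP_lEP_l/u_l\le I$ and $M_p^\dagger\xi=Z^{-1/2}v_p$. The positive definite matrices $\rho'=\sum_pM_p\rho M_p^\dagger$ and $\sigma'=\sum_pM_p\sigma M_p^\dagger$ therefore satisfy
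$$\rho'=\operatorname{diag}_l\Big(\frac{r_l\operatorname{tr}P_lE}{u_l}\Big),\qquad \langle\sigma'\rangle=\frac{s_jk}{Z}.$$

Complete the Kraus operators $M_p/\sqrt2$ to a channel by one invertible Kraus operator mapping into a separate block. This shows that $F(\rho,\sigma)\ge\frac12F(\rho',\sigma')$. For large $t$ we have $\sigma'\le2\langle\sigma'\rangle B_t$. By Lemma 1(b), the hypothesis and (14),
$$F(\rho,\sigma)\ge\frac12\Big(\frac{2s_jk}Z\Big)^{1-\alpha}\langle\rho'^{\,\alpha}\rangle\ge\frac12\Big(\frac{2s_jk}Z\Big)^{1-\alpha}\frac{u_i}Z\Big(\frac{r_ik}2\Big)^\alpha .$$
The right side equals $4^{-\alpha}Z^{\alpha-2}r_i^\alpha s_j^{1-\alpha}ku_i$, and $ku_i\ge\operatorname{tr}P_iE$. Thus
$$F(\rho,\sigma)\ge\frac{T_\alpha}{32h^3(2+\log_2d)},$$
which proves (c). ∎

### 2.4 Classification of factorizing divergences

#### Proof of Proposition 1

Suppose $\mathbb D$ factorizes asymptotically, and consider its components with $\alpha\ge\frac12$. By Lemma 3, almost all of them have $\alpha\le2$ and $L_\theta\equiv0$. For $\alpha<1$, Lemma 4(a) gives $\mathbb D_\theta=D_\alpha$. For $\alpha=1$, Lemmas 4(b) and 1(d) give $\mathbb D_\theta=D$.

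For $1<\alpha\le2$, Lemma 4(b) gives $\mathbb D_\theta\le D_\alpha$. In particular,
$$\lim_{t\to\infty}F_\theta(S,B_t)\le\langle S^\alpha\rangle .\tag{15}$$
The reversed component has the negative order $1-\alpha$, and (15) says that its function $L$ is nonpositive. Lemma 2, applied to the reverse of $\mathbb D$, forces equality in (15) for almost every $\theta$ and every probe. By continuity, equality holds for all $\xi,S$. Lemma 4(c) now gives $\mathbb D_\theta=D_\alpha$.

The same argument applied to the reverse of $\mathbb D$ treats the components with $\alpha<\frac12$. Thus (5) becomes (4), with $\mu$ the image of $\nu$ under $\theta\mapsto\alpha(\theta)$.

Conversely, $D_0$ and $D_1$ satisfy (1). For other $\alpha$, put $M=mN$, $A=(\rho\otimes\tau_N)^\alpha$ and $B=(\sigma\otimes\tau_N)^{1-\alpha}$. The random variable $\operatorname{tr}AUBU^\dagger$ has mean $\operatorname{tr}A\operatorname{tr}B/M$ and variance
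$$\frac{\big(\operatorname{tr}A^2-(\operatorname{tr}A)^2/M\big)\big(\operatorname{tr}B^2-(\operatorname{tr}B)^2/M\big)}{M^2-1}.$$
Its relative variance is $O(N^{-2})$. So $D_\alpha$ converges in probability to the right side of (2). By Lemma 1(c), these random variables are bounded uniformly in $N$, $U$ and $\alpha\in[-1,2]$. Dominated convergence gives (2) for every mixture (4). ∎

#### Proof of Corollary 1

Let $\rho$ and $\sigma$ have eigenpairs $(r_i,\psi_i)$ and $(s_j,\phi_j)$. Consider the Nussbaum–Szkoła distributions [18]
$$p_{ij}=r_i|\psi_i^\dagger\phi_j|^2,\qquad q_{ij}=s_j|\psi_i^\dagger\phi_j|^2,$$
restricted to their common support. They satisfy $D_\gamma(\rho\|\sigma)=D_\gamma(p\|q)$ for all real $\gamma$. If $\mathbb D$ factorizes asymptotically, then (4) gives $\mathbb D(\rho\|\sigma)=\mathbb D(p\|q)$. This is the Petz divergence of order $\alpha$.

The reverse test gives $\mathbb D\le D_{\max}$. By (10), the Petz divergence violates this bound near a pure state when $\alpha>2$. The converse is contained in Proposition 1. ∎

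#### Proof of Proposition 2

Sufficiency follows from (1). Exact factorization implies asymptotic factorization, so we may assume (4).

Take qubit states $\rho\propto\operatorname{diag}(e^x,e^{-x})$ and $\sigma\propto\operatorname{diag}(e^y,e^{-y})$. The ratio of $\operatorname{tr}\rho^\alpha U\sigma^{1-\alpha}U^\dagger$ to its mean is
$$1+t\tanh(\alpha x)\tanh((1-\alpha)y),$$
where $t=2|U_{11}|^2-1$ is uniform on $[-1,1]$. Exact factorization therefore requires
$$\int_{\alpha\ne0,1}\kappa(\alpha)\,\mathbb E\ln\big(1+t\tanh(\alpha x)\tanh((1-\alpha)y)\big)\,d\mu(\alpha)=0 .$$
Since $\mathbb E\ln(1+tz)=-z^2/6+O(z^4)$, dividing by $y^2$ and letting $y\to0$ gives
$$\int_{\alpha\ne0,1}\kappa(\alpha)(1-\alpha)^2\tanh^2(\alpha x)\,d\mu(\alpha)=0 .$$
Every Taylor coefficient of $\tanh^2$ of positive even degree is nonzero. Hence
$$\int_{\alpha\ne0,1}\kappa(\alpha)(1-\alpha)^2\alpha^{2k}\,d\mu(\alpha)=0\qquad(k\ge1).\tag{16}$$
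The integrand is bounded on $[-1,1]$ uniformly in $k$. On $(1,2]$ it is positive and increases to infinity with $k$. So $\mu((1,2])=0$, and reversal gives $\mu([-1,0))=0$. Finally $\kappa<0$ on $(0,1)$, so (16) gives $\mu((0,1))=0$. Thus $\mu$ is supported on $\{0,1\}$. ∎

#### Proof of Proposition 3

Every function of the form (4) is invariant under entrywise complex conjugation $X\mapsto\bar X$, a symmetry of the standard divergences emphasized in [19]. We perturb $D$ by a term that is odd under conjugation.

Put $E_\gamma(X)=\operatorname{tr}(\rho-\gamma\sigma)_+$, which is monotone under channels. Frenkel's formula [20], in the form of [21] after a change of variable, reads
$$D(X)=\int_0^\infty\big(E_\gamma(X)-(1-\gamma)_+\big)\frac{d\gamma}\gamma .$$
For a compact interval $\Gamma\subset(0,\infty)$, both $H=\int_\Gamma E_\gamma\,d\gamma/\gamma$ and $D-H$ are therefore monotone. Fix a pair of states $Y$ and define
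$$\widetilde D(X)=D(X)-H(X\otimes Y)+H(\bar X\otimes Y).$$
This function is continuous. It is monotone because $D(X)=D(X\otimes Y)-D(Y)$ and conjugation takes channels to channels. The two $H$ terms cancel on commuting pairs. They also have equal Haar averages, as one sees by taking $\rho,\sigma$ diagonal and replacing $U$ by $\bar U$. So $\widetilde D$ factorizes exactly.

It remains to choose $X,Y,\Gamma$ for which the two $H$ terms differ. Let $G$ be the Hermitian $3\times3$ matrix with unit diagonal, $G_{12}=G_{23}=1/3$ and $G_{31}=i/3$. It is positive definite. With $T=\operatorname{diag}(1,2,3)$, take
$$X=(G^{-1/2}TG^{-1/2},\,G^{-1}),\qquad Y=(G^{-1/2}T^{-1}G^{-1/2},\,G^{-1}).$$
We may ignore normalization, since it affects $X\otimes Y$ and $\bar X\otimes Y$ identically.

At $\gamma=1$, the slope of $\gamma\mapsto\operatorname{tr}(\rho-\gamma\sigma)_+$ jumps by the trace of $\sigma$ over $\ker(\rho-\sigma)$. For $X\otimes Y$, this kernel is spanned by the three vectors $G^{1/2}e_j\otimes G^{1/2}e_j$. They are orthonormal for the form defined by $G^{-1}\otimes G^{-1}$, and their Gram matrix is $(G_{jk}^2)$. The jump is the trace of the inverse of this Gram matrix.

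For $\bar X\otimes Y$, the Gram matrix is $(|G_{jk}|^2)$ instead. The two matrices have the same principal $2\times2$ minors. Their determinants differ, because $G_{12}G_{23}G_{31}$ is not real. So the jumps differ, and the two $H$ terms differ for a suitable $\Gamma$. Then $\widetilde D(X)\ne\widetilde D(\bar X)$ for the normalized pairs, and $\widetilde D$ is not of the form (4). ∎
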